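# Multilevel Bayesian Quadrature with Estimated Lengthscales: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Bayesian quadrature is analysed with fixed kernels, but run with lengthscales fitted by maximum likelihood. We determine how far its error bound extends to the fitted method, for Matérn kernels, noise-free evaluations and quasi-uniform designs on a cube. With one lengthscale per coordinate and $d\ge2$, moving a single node of a regular grid raises the worst-case error over a Sobolev ball from order $n^{-\alpha/d}$ to at least order $n^{-1/(2d)}$, for a suitable smooth density. This is slower than Monte Carlo for every smoothness $\alpha$. When the ratio of the lengthscales is capped at $R$, we find the exact order of the worst-case error over designs, integrands and bounded densities, for all $R$ polynomially below an explicit threshold. Polynomially above it, convergence can fail for a fixed infinitely differentiable integrand. We also show that fitting one lengthscale to all levels forces every level that matters to receive almost as many evaluations as the largest one.

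## 1 INTRODUCTION

This paper considers the integration of an expensive model for which cheaper approximations are available. Li et al. (2023) proposed *multilevel Bayesian quadrature* (MLBQ) for this task. It integrates each difference between consecutive approximations using a Gaussian process (GP) surrogate. For a fixed kernel of Sobolev order $\alpha>d/2$ and equally smooth differences, they prove that a level with $n$ evaluations contributes an error of order $n^{-\alpha/d}$. Multilevel Monte Carlo (MLMC) gives $n^{-1/2}$.

In applications the kernel is not fixed. The inputs of their tsunami model, for example, are a thickness ratio, an angle and a length, and these have no common scale. Section 5 of Li et al. therefore recommends maximum likelihood estimation of an amplitude and either one lengthscale or one per coordinate. It also insists that each level be fitted separately. Their Section 4 mentions that the error bound extends to varying kernel parameters, but the theory cited there confines the parameters to a compact set.

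We show that the extension fails for unconstrained coordinate-wise lengthscales, and we measure the loss. Let $d\ge2$, $\nu=\alpha-d/2$ and $h=n^{-1/d}$. Suppose the largest lengthscale may be at most $R$ times the smallest. For any fixed $\delta>0$, the worst-case error of one level, over quasi-uniform designs, the Sobolev unit ball and densities bounded by $3/2$, behaves as follows.

| Cap on the ratio | Worst-case error |
|---|---|
| $1\le R\le h^{-1}$ | of order $R^{\alpha-1/2}h^{\alpha}$ |
| $h^{-1}\le R\le h^{-1-1/(2\nu)+\delta}$ | of order $(Rh)^{\nu}h^{1/2}$ |
| $h^{-1-1/(2\nu)-\delta}\le R\le\infty$ | does not tend to zero |

The first regime is attained on a regular grid with at most one displaced node. In the last regime, convergence fails even for a fixed smooth integrand.

We also prove that the advice to fit levels separately is necessary. With a lengthscale shared by $L+1$ levels, a level can be lost unless it receives a fraction of order at least $1/(L+\log n)$ of all $n$ evaluations.

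## 2 BACKGROUND

**Multilevel Bayesian Quadrature.** Let $f_0,\dots,f_L$ be models of increasing accuracy on $\Omega$, and let the target be $\Pi[f_L]=\int_\Omega f_L\,d\Pi$. Put $g_l=f_l-f_{l-1}$ with $f_{-1}=0$. The increment $g_l$ costs $C_l$ per evaluation and is observed on a design $W_l$ of $n_l$ nodes. Under independent GP priors, with posterior means $s_l$, the estimator is $\sum_l\Pi[s_l]$. Its error is
$$\mathrm{Err}=\Big|\sum_{l=0}^L\Pi[g_l-s_l]\Big|.$$
The posterior variance $\mathbb V_{\rm MLBQ}$ is the sum of the variances of the levels.

**Estimated Hyperparameters.** Teckentrup (2020) and Wynne et al. (2021) obtain rates for estimated parameters under compactness or uniform norm-equivalence conditions. The Matérn quadrature rate in Mahsereci and Karvonen (2026, Theorem 5.7) likewise assumes that the lengthscale is bounded above and below. Karvonen et al. (2020) treat estimation of the amplitude, which leaves the posterior mean unchanged. Sanz-Alonso (2026) determines how the error depends on a prescribed scalar lengthscale.

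**Failures of Maximum Likelihood.** The closest negative result is that of Karvonen and Oates (2023), who show that constant data give an infinite lengthscale estimate. For product kernels and designs, they also show that a coordinate on which the data do not depend is discarded. In our examples the likelihood suppresses a coordinate on which the integrand *does* depend. Bull (2011) shows that estimated parameters can prevent convergence of expected improvement, but there the adaptive design fails to fill the domain. Tang et al. (2026) study weak identifiability of coordinate-wise lengthscales from small samples in high dimension. We know of no earlier result determining the worst-case rate of coordinate-wise maximum likelihood beyond compact parameter sets.

## 3 METHODOLOGY

We now define the fitted estimator, omitting the level index. Fix $\nu>0$, put $\alpha=\nu+d/2$, and let
$$\Psi_\kappa(x)=\int_{\mathbb R^d}e^{\mathrm i\xi\cdot x}(\kappa^2+|\xi|^2)^{-\alpha}\,d\xi=\kappa^{-2\nu}\Psi_1(\kappa x).$$
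The measure $d\xi$ is normalised so that Plancherel's identity has no constant. For $\gamma\in(0,\infty)^d$, the Matérn correlation is
$$c_\gamma(x,x')=\Psi_1\big(\operatorname{diag}(\gamma)^{-1}(x-x')\big)/\Psi_1(0).$$
The customary factor $\sqrt{2\nu}$ is absorbed into $\gamma$.

Let $y=g(W)$, and let $s_\gamma$ be the posterior mean under the prior $\mathcal{GP}(0,\sigma^2c_\gamma)$. The likelihood is maximised over the amplitude at $\sigma^2=y^\top c_\gamma(W,W)^{-1}y/n$. Its logarithm is then a constant minus $\frac n2\log Q(\gamma)$, where
$$Q(\gamma)=y^\top c_\gamma(W,W)^{-1}y\,\big(\det c_\gamma(W,W)\big)^{1/n}.$$
We minimise $Q$ over
$$\Theta_R=\{\gamma:\max_j\gamma_j\le R\min_j\gamma_j\},\qquad 1\le R\le\infty.$$
Thus $R=1$ means a single lengthscale, and $R=\infty$ means no constraint.

A minimiser need not exist. We say that a statement holds *at maximum likelihood* if, for some $q>\inf_{\Theta_R}Q$, it holds for every $\gamma\in\Theta_R$ with $Q(\gamma)\le q$. This covers every minimiser and the tail of every minimising sequence.

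## 4 THEORY

We use the following assumptions, where $\|\cdot\|_\alpha$ is the norm of $W_2^\alpha(\Omega)$.

- **A1.** $\Omega=[0,1]^d$, and $\Pi$ has a bounded density $\pi$.
- **A2.** The priors are $\mathcal{GP}(0,\sigma_l^2c_{\gamma_l})$, with $\nu$ fixed and each $\sigma_l$ fitted by maximum likelihood.
- **A3.** With $h_l=n_l^{-1/d}$, the design $W_l$ has fill distance at most $\Lambda h_l$, and its nodes are at least $h_l/\Lambda$ apart. Here $\Lambda\ge2\sqrt d$ is fixed, and $n_l$ exceeds a constant depending on $d,\nu,\Lambda$.
- **A4.** $\|g_l\|_\alpha\le b_l$ for given $b_l>0$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,\nu,\Lambda$, and on $\delta$ where it appears. Define
$$e_R(h)=h^{1/2}(Rh)^\nu\min\{1,Rh\}^{(d-1)/2}=\begin{cases}R^{\alpha-1/2}h^\alpha,&Rh\le1,\\ (Rh)^\nu h^{1/2},&Rh\ge1.\end{cases}$$

**Theorem 1.** *Suppose A1–A4 hold and each $\gamma_l$ is fitted separately over $\Theta_{R_l}$, with $R_l<\infty$. At maximum likelihood,*
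$$\mathrm{Err}\lesssim\|\pi\|_\infty\sum_{l=0}^Lb_l\,e_{R_l}(h_l),\qquad \mathbb V_{\rm MLBQ}\lesssim\|\pi\|_\infty^2\sum_{l=0}^L\frac{b_l^2\,e_{R_l}(h_l)^2}{n_l}.$$

Our main result is that this error bound is attained. Let $h=1/N$, and consider the grid of $n=N^d$ nodes whose coordinates take the values $t_i=(i-\frac12)h$, $1\le i\le N$. A *perturbed grid* is obtained by increasing the first coordinate of some nodes by at most $h/4$. Perturbed grids satisfy A3 for large $N$.

A *contrast* is a function $\psi\in C^\infty(\Omega)$ with $\int\psi=0$ and $|\psi|\le\frac12$. The signed quadrature errors for the densities $1+\psi$ and $1-\psi$ differ by $2\int(g-s_\gamma)\psi$. A lower bound on $\int(g-s_\gamma)\psi$ is therefore a lower bound on the error for at least one of these two densities.

**Theorem 2.** *Let $d\ge2$ and $\delta>0$, and let $N$ be sufficiently large.*

*(a) Let $1\le R\le N^{1+1/(2\nu)-\delta}$. There are a perturbed grid, a contrast $\psi$ and a function $g\in C^\infty(\Omega)$ with $\|g\|_\alpha\le1$ such that, at maximum likelihood over $\Theta_R$,*
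$$\int_\Omega(g-s_\gamma)\psi\gtrsim e_R(h).$$
*If $R\le N$, at most one node is moved.*

*(b) For $N\le R\le\infty$, the same holds with lower bound $h^{1/2}=n^{-1/(2d)}$. Only one node is moved, by a distance $o(h)$, and $\psi$ does not depend on $N$ or $R$.*

In case (a), Theorem 1 shows that the error exceeds the posterior standard deviation by a factor of order at least $\sqrt n$. The posterior therefore does not reveal the failure.

The integrands in Theorem 2 depend on $N$, as is usual in worst-case bounds. Beyond the threshold at which $e_R(h)=1$, one integrand suffices.

**Theorem 3.** *Let $d\ge2$ and $\delta>0$. There are a fixed $g\in C^\infty(\Omega)$, a fixed contrast $\psi$ and a sequence of perturbed grids with the following property. For all large $N$ and all $N^{1+1/(2\nu)+\delta}\le R\le\infty$, at maximum likelihood over $\Theta_R$,*
$$\int_\Omega(g-s_\gamma)\psi\gtrsim1.$$
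*Hence the estimator converges to $\Pi[g]$ for at most one of the densities $1+t\psi$, $|t|\le1$. For $R=\infty$, the same holds if $c_\gamma$ is replaced by a product of univariate Matérn correlations of smoothness $\nu$.*

Product Matérn kernels are used in the multivariate experiments of Li et al.

**Corollary 4.** *Let $d\ge2$ and $n_l=N_l^d$, with every $N_l$ sufficiently large and $\sum_lC_ln_l\le T$. There are grids, each with one displaced node, and smooth increments satisfying A4 such that, at unconstrained maximum likelihood on each level,*
$$\mathrm{Err}\gtrsim\sum_{l=0}^Lb_ln_l^{-1/(2d)}\ge T^{-1/(2d)}\Big(\sum_{l=0}^LC_l^{\frac1{2d+1}}b_l^{\frac{2d}{2d+1}}\Big)^{\frac{2d+1}{2d}}$$
*for at least one of two fixed smooth densities.*

For fixed $L$, $b_l$ and $C_l$, the error on the same class is $O(T^{-\alpha/d})$ with fixed kernels. The root-mean-square error of MLMC is $O(T^{-1/2})$.

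One might instead fit fewer parameters, using one scalar lengthscale for all levels and keeping separate amplitudes. The objective becomes $Q=\prod_lQ_l^{n_l/n}$, where now $n=\sum_ln_l$. Levels whose data vanish are omitted from the product.

**Theorem 5.** *Suppose A1–A4 hold, $d\ge1$, and one scalar lengthscale is fitted to all levels. There are $c,C>0$, depending only on $d,\nu,\Lambda$, such that the following hold at maximum likelihood.*

*(a) $\mathrm{Err}\lesssim\|\pi\|_\infty\sum_le^{Cn/n_l}\,b_l\,n_l^{-\alpha/d}$.*

*(b) Suppose $\Pi$ is uniform and $n_l(L+\log n_l)\le cn$ for some $l$. Then, for any designs satisfying A3, there are smooth increments satisfying A4 with $\mathrm{Err}\gtrsim b_l$.*

To interpret (b), suppose a small error $\varepsilon$ is to be guaranteed and $b_L$ exceeds a large constant times $\varepsilon$. The classical lower bound for Sobolev quadrature (Novak, 1988) requires $n_0\gtrsim(b_0/\varepsilon)^{d/\alpha}$. Part (b) then forces
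$$C_Ln_L\gtrsim\frac{C_L(b_0/\varepsilon)^{d/\alpha}}{L+\log(b_0/\varepsilon)}.$$
When $\sum_lb_l\lesssim b_0$, single-level quadrature achieves error $\varepsilon$ at a cost of the order of the numerator. The multilevel saving is then at most of order $L+\log(b_0/\varepsilon)$.

All proofs are in the Supplementary Material.

## 5 PRACTICAL CONSIDERATIONS

The results suggest fitting each level separately and bounding the *ratio* of its lengthscales. A constant cap preserves the rate $n^{-\alpha/d}$, and the overall scale needs no constraint.

For example, take $d=3$ and $\nu=5/2$. A constant cap gives $n^{-4/3}$. The worst-case error reaches the Monte Carlo rate at $R=n^{5/21}$ and is of order $n^{-1/6}$ at $R=n^{1/3}$. Convergence can fail once $R\ge n^{2/5+\delta}$.

Exact optimisation is not needed for these failures. In the proofs of Theorems 2 and 3, the lower bounds hold for every $\gamma$ with $Q(\gamma)\le2Q(\gamma^*)$, for a reference point $\gamma^*$. This tolerates a shortfall of $\frac n2\log2$ in log-likelihood.

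## 6 CONCLUSION

We determined how much of the MLBQ guarantee survives maximum likelihood estimation of coordinate-wise lengthscales. We also showed that pooling a lengthscale across levels can remove most of the multilevel saving.

These are worst-case results for interpolation without a nugget. Theorems 2 and 3 use specially perturbed grids and non-uniform densities. They do not settle the behaviour for independent nodes, exact grids or the uniform density. The exact order within a factor $n^{o(1)}$ of the threshold for $R$ remains open, as do sharp rates for product kernels.

# Supplementary Material

Section A.1 collects the tools, and Section A.2 proves Theorem 1. Section A.3 contains the main construction. Sections A.4–A.6 prove the remaining results.

## A PROOFS

### A.1 Preliminaries

Put $m=\lceil\alpha\rceil>\nu$, and let $\mathbf e_j$ be the coordinate vectors. In any dimension, $\varphi$ denotes a fixed smooth function with $0\le\varphi\le1$, supported in the open unit ball and equal to one on the ball of radius $1/2$.

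Given $\gamma$, define
$$\kappa=1/\max_j\gamma_j,\qquad r_j=1/(\kappa\gamma_j),\qquad A=\operatorname{diag}(r_1,\dots,r_d).$$
Then $\min_jr_j=1$, and $\gamma\in\Theta_R$ means $\max_jr_j\le R$.

Multiplying the kernel by a constant does not change $Q$, $s_\gamma$ or the fitted posterior variance. We therefore use the kernel $\Psi_\kappa(A(x-x'))$, with Gram matrix $K_\gamma$. For $u(x)=v(Ax)$, its reproducing kernel Hilbert space norm on $\mathbb R^d$ is
$$\|u\|_\gamma^2=\int|\hat v|^2(\kappa^2+|\xi|^2)^\alpha d\xi=\det A\int|\hat u|^2(\kappa^2+|A^{-1}\xi|^2)^\alpha d\xi.\tag{1}$$
We call $v$ the *stretched* version of $u$. We have $Q=EG$, where
$$E(\gamma)=y^\top K_\gamma^{-1}y=\|s_\gamma\|_\gamma^2=\min_{u(W)=y}\|u\|_\gamma^2,\qquad G(\gamma)=(\det K_\gamma)^{1/n}.$$

We use three consequences of (1). First,
$$\|u\|_{L^2}\le\kappa^{-\alpha}\|u\|_\gamma,\qquad|u(x)|\lesssim\kappa^{-\nu}\|u\|_\gamma.\tag{2}$$

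Second, for any finite linear combination of values,
$$\Big|\sum_za_zu(z)\Big|^2\le\|u\|_\gamma^2\int\Big|\sum_za_ze^{\mathrm i\xi\cdot Az}\Big|^2|\xi|^{-2\alpha}d\xi.\tag{3}$$
The integral also bounds the prior variance of the combination. For an $m$th difference with step $h\mathbf e_j$ and $r_j=1$, it is a constant times $h^{2\nu}$. The constant is finite because $m>\nu>0$.

Third, if $\kappa\rho\le1$, then $(\kappa^2+|\xi|^2)^\alpha\le\rho^{-2\alpha}(1+\rho^2|\xi|^2)^m$. Hence
$$\|D^\beta v\|_{L^2}^2\lesssim M\rho^{-2|\beta|}\ \text{ for all }|\beta|\le m\quad\Longrightarrow\quad\|u\|_\gamma^2\lesssim M\rho^{-2\alpha}.\tag{4}$$

Under A3, Theorem 4.7 of Wendland (2005) provides continuous functions $a_z$, $z\in W$, with the following properties on $\Omega$:

- the operator $Pu=\sum_zu(z)a_z$ reproduces polynomials of degree less than $m$;
- $\sum_z|a_z(x)|\lesssim1$;
- $a_z(x)=0$ unless $|x-z|\lesssim h$.

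The next lemma follows the local argument of Narcowich et al. (2005), keeping track of the anisotropy.

**Lemma 6.** *Under A3, for $\gamma\in\Theta_R$,*
$$\|u-Pu\|_{L^2(\Omega)}\lesssim e_R(h)\|u\|_\gamma.$$
*If $R=1$, then also $\sup_\Omega|u-Pu|\lesssim h^\nu\|u\|_\gamma$.*

*Proof.* Let $r=\max_jr_j$. Choose $\rho\asymp rh$ so that the ball $B_x$ of radius $\rho$ about $Ax$ contains $Az$ whenever $a_z(x)\ne0$.

The Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders), Sobolev embedding and scaling give a polynomial $p$ of degree less than $m$ with $\sup_{B_x}|v-p|\lesssim\rho^\nu|v|_{\alpha,B_x}$. Here $|\cdot|_{\alpha,B}$ is the Sobolev–Slobodeckij seminorm. Since $P$ reproduces $p(A\,\cdot)$,
$$|u(x)-Pu(x)|^2\lesssim(rh)^{2\nu}|v|_{\alpha,B_x}^2.$$
As $|v|_{\alpha,\mathbb R^d}\lesssim\|u\|_\gamma$, this proves the second claim.

A given point belongs to $B_x$ only for $x$ in a subset of $\Omega$ of volume at most
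$$\prod_j\min\{1,2\rho/r_j\}\lesssim h\min\{1,rh\}^{d-1}.$$
Integrating over $x$ and using Fubini's theorem gives $\|u-Pu\|_{L^2(\Omega)}^2\lesssim e_r(h)^2\|u\|_\gamma^2$. Finally, $e_r(h)\le e_R(h)$. ∎

Call a node $z$ *regular* if $z-h\mathbf e_2,\dots,z-mh\mathbf e_2$ are also nodes. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K_\gamma$, and write $\mathbf 1=(1,\dots,1)$. Part (a) below is the classical stability estimate (Schaback, 1995). Part (d) bounds the determinant through conditional variances, as in Karvonen (2023).

**Lemma 7.**

*(a) If the nodes are at least $\varrho$ apart, then $\lambda_n\gtrsim\max\{\kappa,1/\varrho\}^{-2\nu}$.*

*(b) Under A3, if $\kappa h\ge1$, then $\lambda_1\lesssim\kappa^{-2\nu}$.*

*(c) There is a constant $j_0$ such that $\lambda_j\lesssim nj^{-2\alpha/d}$ for all $\gamma\in\Theta_1$ and $j\ge j_0$. Moreover, $G(\mathbf 1)\lesssim h^{2\nu}$.*

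*(d) If $r_2=1$, $\kappa h\le1$, and at most a fraction $p$ of the nodes are not regular, then $G(\gamma)\lesssim h^{2\nu}(\kappa h)^{-2\nu p}$.*

*Proof.* (a) Put $\rho=\min\{1/\kappa,\varrho/2\}$. The function $\sum_zy_z\varphi(A(x-z)/\rho)$ interpolates $y$, and its summands have disjoint supports. By (4), $y^\top K_\gamma^{-1}y\lesssim\rho^{-2\nu}|y|^2$ for every $y$.

(b) The points $\kappa Az$ are at least $1/\Lambda$ apart, and $\Psi_1$ decays exponentially. The row sums of $K_\gamma$ are therefore $\lesssim\kappa^{-2\nu}$.

(c) Condition the process on a regular grid with at most $j/2$ nodes and at least a constant times $j$ nodes. By Lemma 6, the conditional variance on $\Omega$ is $\lesssim j^{-2\nu/d}$. Thus $K_\gamma$ is a matrix of rank at most $j/2$ plus a positive semi-definite matrix of trace $\lesssim nj^{-2\nu/d}$. Weyl's inequality gives $\lambda_j\lesssim nj^{-2\nu/d-1}$.

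For $\gamma=\mathbf 1$, the bound $\lambda_j\le\operatorname{tr}K_\gamma\lesssim n$ covers $j<j_0$. Hence $G(\mathbf 1)\lesssim n(n!)^{-2\alpha/(dn)}\lesssim h^{2\nu}$.

(d) Order the nodes by their second coordinate, and write the determinant as the product of successive conditional variances. At a regular node, the conditional variance is at most the variance of the $m$th difference, which is $\lesssim h^{2\nu}$. At any other node it is $\lesssim\kappa^{-2\nu}$. ∎

Since $G\ge\lambda_n$, part (a) gives, under A3,
$$E(\gamma)\lesssim h^{-2\nu}Q(\gamma)\max\{1,\kappa h\}^{2\nu}.\tag{5}$$

### A.2 Proof of Theorem 1

Consider one level. Extend $g$ to $\mathbb R^d$ with $\|g\|_{\mathbf 1}\lesssim\|g\|_\alpha$. Lemma 6 gives $\|g-Pg\|_{L^2(\Omega)}\lesssim h^\alpha\|g\|_\alpha$. We claim that every $\gamma\in\Theta_R$ satisfies
$$\|g-s_\gamma\|_{L^2(\Omega)}\lesssim h^\alpha\|g\|_\alpha+e_R(h)h^{-\nu}Q(\gamma)^{1/2}.\tag{6}$$

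If $\kappa h\le1$, this follows from $Pg=Ps_\gamma$, Lemma 6 and (5).

If $\kappa h>1$, then (5) reads $E\lesssim\kappa^{2\nu}Q$. By (2), $\|s_\gamma\|_{L^2}^2\lesssim h^dQ$. By the locality of $P$ and Lemma 7(b),
$$\|Pg\|_{L^2(\Omega)}^2\lesssim h^d|y|^2\le h^d\lambda_1E\lesssim h^dQ.$$
As $h^{d/2}\le e_R(h)h^{-\nu}$, this proves (6).

The fitted posterior variance equals
$$\frac{E(\gamma)}n\sup\{\Pi[u]^2:\|u\|_\gamma\le1,\ u(W)=0\}.$$
Bound the supremum by Lemma 6 if $\kappa h\le1$, and by (2) otherwise. With (5), the variance is $\lesssim n^{-1}\|\pi\|_\infty^2e_R(h)^2h^{-2\nu}Q(\gamma)$.

Lemma 7(c) gives $Q(\mathbf 1)\lesssim h^{2\nu}\|g\|_\alpha^2$. At maximum likelihood, $Q(\gamma)\le2Q(\mathbf 1)$. Substituting and summing over levels completes the proof. ∎

### A.3 Steering the Likelihood with One Node

Fix a function $w$ that is the $m$th derivative of a function in $C_c^\infty((0,1))$, with $|w|\le\frac12$ and $\int_{1/2}^1w>0$. For an integer $k\ge1$, define the contrast
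$$\psi_k(x)=w(2x_1-1)\prod_{j=2}^d\sum_{i=0}^{k-1}w(kx_j-i).$$
It is supported in $\{x_1>1/2\}$, and its $L^2$ norm does not depend on $k$.

**Lemma 8.** *Suppose that $r_j=1$ for some $j\ge2$, or that $k=1$. Then*
$$\Big|\int u\psi_k\Big|\lesssim k^{-\alpha}(\det A)^{-1/2}\|u\|_\gamma.$$

*Proof.* In either case there is a $j$ with $r_j=1$ and $\psi_k=k^{-m}\partial_j^mF$, where $\|F\|_{L^2}\lesssim1$. Use this representation on $\{|\xi_j|\le k\}$ and Plancherel's identity on the complement. Since $m\ge\alpha$, this gives $\int|\hat\psi_k|^2|\xi_j|^{-2\alpha}d\xi\lesssim k^{-2\alpha}$. Now apply Cauchy–Schwarz with (1) and $|A^{-1}\xi|\ge|\xi_j|$. ∎

For $d\ge2$ and finite $R$, put $H=Rh$. Define the reference point $\gamma^*\in\Theta_R$ by
$$A^*=\operatorname{diag}(R,1,\dots,1),\qquad\kappa^*=1/\max\{1,H\}.$$

Let $z^\circ=(h/2,\dots,h/2)$. Consider a perturbed grid in which the only node of $\{x_1\le1/2\}$ that moves is $z^\circ$. It moves to $z^*=z^\circ+\theta h\mathbf e_1$, with $0<\theta\le1/4$. The spike
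$$g^*(x)=h^\nu\varphi(2(x-z^*)/h)$$
vanishes at all other nodes and, for large $N$, on the support of $\psi_k$. By (4), $\|g^*\|_\alpha\lesssim1$.

For a suitable $\theta$, the spike is cheap to interpolate only when $r_1\gtrsim R$. The likelihood then selects such a kernel, at the expense of the rest of the integrand.

**Lemma 9.** *For every $C_0$ there are $\eta>0$ and $R_0$ with the following property. Let $N$ be large and $R\ge R_0$, and suppose $G(\gamma^*)\le C_0h^{2\nu}$ for every $\theta$. Let $\tilde g$ and $\tilde u$ vanish on $\{x_1\le1/2\}$ and agree at the nodes, with $\|\tilde u\|_{\gamma^*}\le\eta$.*

*Then $\theta$ can be chosen so that, for $g=\tilde g+g^*$, every $\gamma\in(0,\infty)^d$ with $Q(\gamma)\le2Q(\gamma^*)$ satisfies*
$$\Big|\int s_\gamma\psi_k\Big|\lesssim k^{-\alpha}R^{-1/2}\qquad\text{for all }k\ge1.$$
*The constant may depend on $C_0$. Moreover, $\theta\to0$ as $R\to\infty$.*

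*Proof.* Implied constants in this proof do not depend on $\eta$. The function
$$D(\theta)=\Psi_1(0)-\Psi_1(2\theta\mathbf e_1)$$
is continuous and increasing, with $D(0)=0$. For $R\ge R_0(\eta)$, choose $\theta\le1/4$ so that
$$R^{2\nu}D(\theta)=\eta^{-2}.\tag{7}$$

*Step 1: the spike is cheap at $\gamma^*$.* Let
$$v_0(x)=\varphi(x)\big[\Psi_1(x-\theta\mathbf e_1)-\Psi_1(x+\theta\mathbf e_1)\big].$$
The bracket has squared norm $2D(\theta)$ with respect to $\|\cdot\|_{\mathbf 1}$. Multiplication by $\varphi$ is bounded on $W_2^\alpha(\mathbb R^d)$, so $\|v_0\|_{\mathbf 1}^2\lesssim D(\theta)$. Also $v_0(\theta\mathbf e_1)=D(\theta)$, and $v_0$ vanishes when $x_1=0$ or $|x_1|\ge1$. Hence
$$u^*(x)=h^\nu D(\theta)^{-1}v_0\big(A^*(x-z^\circ)/H\big)$$
agrees with $g^*$ at every node. Since $\kappa^*H\le1$, scaling in (1) gives
$$\|u^*\|_{\gamma^*}^2\lesssim h^{2\nu}H^{-2\nu}/D(\theta)=\eta^2.$$
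The function $\tilde u+u^*$ interpolates $g$, so $Q(\gamma^*)\lesssim\eta^2h^{2\nu}$.

*Step 2: a competitive interpolant has small norm.* Suppose $Q(\gamma)\le2Q(\gamma^*)$, and write $s=s_\gamma$. By (5),
$$\|s\|_\gamma\lesssim\eta\max\{1,\kappa h\}^\nu.$$
If $\kappa h>1$, then (2) gives $h^\nu=s(z^*)\lesssim\eta h^\nu$, which is impossible for small $\eta$. Therefore $\|s\|_\gamma\lesssim\eta$.

*Step 3: the spike forces anisotropy.* The function $s$ vanishes at $z^\circ+ih\mathbf e_j$ for $1\le i\le m$ and every $j$. Taking an $m$th difference in a direction with $r_j=1$, we obtain from (3)
$$|s(z^\circ)|\lesssim\eta h^\nu.$$

Let $\ell_0,\dots,\ell_{m-1}$ be the Lagrange polynomials for the points $0,\dots,m-1$. For small $\eta$,
$$s(z^*)-\sum_{i=0}^{m-1}\ell_i(\theta)s(z^\circ+ih\mathbf e_1)=h^\nu-\ell_0(\theta)s(z^\circ)\ge h^\nu/2.\tag{8}$$
For this combination, the integral in (3) equals $(r_1h)^{2\nu}J$, where
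$$J=\int|b(\xi_1)|^2|\xi|^{-2\alpha}d\xi,\qquad b(t)=e^{\mathrm i\theta t}-\sum_{i=0}^{m-1}\ell_i(\theta)e^{\mathrm i\,it}.$$

The Lagrange remainder formula gives $|b(t)|\lesssim\theta|t|^m$. Since $\ell_i(\theta)=\ell_i(0)+O(\theta)$, we also have $|b(t)|\lesssim|e^{\mathrm i\theta t}-1|+\theta$. Use the first bound for $|\xi|\le1$ and the second for $|\xi|>1$. Then
$$J\lesssim\theta^2+\int|e^{\mathrm i\theta\xi_1}-1|^2(1+|\xi|^2)^{-\alpha}d\xi.$$
The last integral equals $2D(\theta/2)$, and its part over $|\xi|\le1$ is already $\gtrsim\theta^2$. Thus $J\lesssim D(\theta)$.

Combining (3), (7) and (8) gives
$$1\lesssim\eta^2r_1^{2\nu}D(\theta)=(r_1/R)^{2\nu}.$$
Hence $\det A\ge r_1\gtrsim R$. For $R_0$ large we have $r_1>1$, so $r_j=1$ for some $j\ge2$. Lemma 8 completes the proof. ∎

### A.4 Proof of Theorem 2 and Corollary 4

Multiplying $g$ by a positive constant multiplies $Q$ by a constant. It therefore suffices to construct examples with $\|g\|_\alpha\lesssim1$.

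**Case 1: $R$ bounded by a constant.** Use the exact grid and
$$g(x)=h^\alpha\sum_{i=1}^{N-1}\varphi(2(x_1-ih)/h).$$
Then $\|g\|_\alpha\lesssim1$. Multiplying by $\psi_1$ preserves this bound. The data of $g\psi_1$ vanish, so its posterior mean is zero, while $\int(g\psi_1)\psi_1\gtrsim h^\alpha\asymp e_R(h)$.

**Case 2: $R_0\le R\le N$.** Move only $z^\circ$. Here $\kappa^*=1$, and a fraction $O(h)$ of the nodes are not regular. Lemma 7(d) gives $G(\gamma^*)\lesssim h^{2\nu}N^{O(1/N)}\lesssim h^{2\nu}$.

Let $B\ge1$ be an integer, to be fixed below, and put $k=\lceil B/H\rceil$. Define
$$\tilde g=a\psi_k,\qquad\tilde u(x)=a\psi_k(x)\sum_{i=1}^N\varphi\big(2kR(x_1-t_i)\big).$$
The summands have disjoint supports because $kH\ge1$, and $\tilde u=\tilde g$ at the nodes.

The stretched version of $\tilde u$ has derivatives of order $|\beta|\le m$ bounded by a constant times $ak^{|\beta|}$. Its support has volume at most $N/k\le R/B$. By (4) with $\rho=1/k$,
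$$\|\tilde u\|_{\gamma^*}^2\lesssim a^2k^{2\alpha}R/B.$$
Lemma 9 therefore applies with $a=c\eta B^{1/2}k^{-\alpha}R^{-1/2}$, where $c$ is small and independent of $B$. It gives
$$\int(g-s_\gamma)\psi_k\ge(c'B^{1/2}-C')\,k^{-\alpha}R^{-1/2},$$
with $c',C'>0$ independent of $B$.

Fix $B$ so that the bracket is at least one. Since $H\le1$, we have $k\asymp1/H$, and the right-hand side is $\gtrsim H^\alpha R^{-1/2}=e_R(h)$. Finally, $\|\tilde g\|_\alpha\lesssim ak^\alpha\lesssim1$.

**Part (b).** Take the example of Case 2 with $R=N$. Then $k=B$ is fixed and $\theta\to0$. Lemma 9 places no constraint on the competitor $\gamma$, so the bound $h^{1/2}$ holds under every larger cap. This proves (b). It also proves (a) when $1\le H\le H_0$, for any constant $H_0$.

**Case 3: $H\ge H_0$ and $R\le N^{1+1/(2\nu)-\delta}$.** We now encode the integrand in the first coordinates of the nodes. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. For small $p>0$ and $x'=(x_2,\dots,x_d)$, put
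$$S(x')=\prod_{j=2}^d\vartheta\Big(\frac{x_j-1/2}{p}\Big),\qquad\tilde g(x)=a\,w(2x_1-1)S(x').$$
Since $\int_{1/2}^1w>0$, for all sufficiently small $p$ we have
$$\int\tilde g\psi_1\gtrsim a,\qquad\|\tilde g\|_\alpha\lesssim ap^{-m}.\tag{9}$$

Move each node $(t_i,x')$ with $t_i>1/2$ to $(t_i+hS(x')/4,\,x')$. Fix $\zeta\in C_c^\infty((-\frac12,\frac12))$ with $\zeta(t)=4t$ on $[0,\frac14]$. Then
$$\tilde u(x)=a\,w(2x_1-1)\,\varphi\Big(\frac{x'}{2\sqrt d\,H}\Big)\sum_{i=1}^N\zeta\Big(\frac{x_1-t_i}h\Big)$$
agrees with $\tilde g$ at the nodes, and on $\Omega$ it depends only on $x_1$.

Its stretched version has derivatives $\lesssim aH^{-|\beta|}$ and support of volume $\lesssim RH^{d-1}$. By (4) with $\rho=H$,
$$\|\tilde u\|_{\gamma^*}^2\lesssim a^2RH^{d-1-2\alpha}=a^2/e_R(h)^2.\tag{10}$$

The shift is constant along lines in direction $\mathbf e_2$, except where $x_2\in[\frac12,\frac12+p]$. At most a fraction $p+O(h)$ of the nodes are therefore not regular, whether or not $z^\circ$ is moved. Since $\kappa^*h=1/R$, Lemma 7(d) gives
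$$G(\gamma^*)\lesssim h^{2\nu}R^{2\nu(p+O(h))}.\tag{11}$$
Estimates (9)–(11) hold for every finite $R\ge N$.

Take $p=1/\log N$, so that $G(\gamma^*)\lesssim h^{2\nu}$. Take $a=c\eta\,e_R(h)$ with $c$ small. Lemma 9 applies, and with (9) it gives
$$\int(g-s_\gamma)\psi_1\ge c'e_R(h)-C'R^{-1/2}=e_R(h)\big(c'-C'H^{-\nu-1/2}\big).$$
This is $\gtrsim e_R(h)$ for $H_0$ large. Also $e_R(h)\le N^{-\nu\delta}$, so $\|\tilde g\|_\alpha\lesssim N^{-\nu\delta}(\log N)^m\lesssim1$. This completes the proof of Theorem 2. ∎

For Corollary 4, let $g_l$ be $b_l$ times the example in part (b) with $N=N_l$. The contrast is the same at every level, and the integrals $\int(g_l-s_l)\psi$ are positive, so the lower bounds add. The second inequality of the corollary is Hölder's inequality. ∎

### A.5 Proof of Theorem 3

Use the construction of Case 3 with $a=1$ and $g=\tilde g$, leaving $z^\circ$ in place. Fix $p$ small enough for (9), with $p(1+\frac1{2\nu}+\delta)\le\delta/2$. Then $g$ does not depend on $N$, and $\int g\psi_1\gtrsim1$.

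Define $\gamma^*$ using the ratio $N^{1+1/(2\nu)+\delta}$, so that it lies in every $\Theta_R$ under consideration. By (10) and (11),
$$Q(\gamma^*)\lesssim N^{-2\nu\delta}\,h^{2\nu}N^{\nu\delta}=h^{2\nu}N^{-\nu\delta}.$$
Suppose $Q(\gamma)\le2Q(\gamma^*)$. Lemma 8 with $k=1$, together with (2) and (5), gives
$$\Big|\int s_\gamma\psi_1\Big|^2\lesssim\min\{1,\kappa^{-2\alpha}\}\,E(\gamma)\lesssim h^{-2\nu}Q(\gamma)\lesssim N^{-\nu\delta}.$$
This proves the lower bound. The signed error for the density $1+t\psi_1$ is affine in $t$, with slope bounded away from zero. It can therefore tend to zero for at most one $t$.

For the product kernel, put $\kappa_j=1/\gamma_j$ and normalise the $j$th factor to have spectral density $(\kappa_j^2+\xi_j^2)^{-\nu-1/2}$. A tensor product bump with half-widths $\min\{1/\kappa_j,h/2\}$ isolates any node. Every conditional variance, and hence $G$, is therefore $\gtrsim\prod_j\max\{\kappa_j,N\}^{-2\nu}$. Cauchy–Schwarz and the product form of $\psi_1$ give
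$$\Big|\int s_\gamma\psi_1\Big|^2\lesssim E(\gamma)\prod_j\max\{1,\kappa_j\}^{-2\nu-1}\lesssim N^{2\nu d}Q(\gamma).$$

It remains to show that $\inf Q=0$ for each $N$. The data are values of a smooth compactly supported function $U(x_1)$. Take $\gamma=(1,t,\dots,t)$ with $t\ge1$, and normalise the kernel as a correlation. The interpolant $U(x_1)\prod_{j\ge2}\varphi(x_j/(2t))$ then has norm independent of $t$. As $t\to\infty$, the determinant tends to zero, because some nodes share their first coordinate. Hence $Q\to0$. ∎

### A.6 Proof of Theorem 5

Here $A=I$, and we regard $E$, $G$ and $Q$ as functions of $\kappa$. By (1), $E$ is increasing. For a single level, Lemma 7(a,b) and the convergence of the correlation matrix to the identity give
$$Q(\kappa)\gtrsim|y|^2\quad\text{for }\kappa h\ge1,\qquad\lim_{\kappa\to\infty}Q(\kappa)=|y|^2.\tag{12}$$

**Part (a).** Levels with zero data are covered by (6). If $\kappa\le1$, then $E_l(\kappa)\le E_l(1)\lesssim b_l^2$, and Lemma 6 gives the result.

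For $\kappa\ge1$, we claim that $Q_l(\kappa)\gtrsim Q_l(1)$ at every level. When $\kappa h_l\le1$, this follows from monotonicity of $E_l$ and $G_l(\kappa)\gtrsim h_l^{2\nu}\gtrsim G_l(1)$. Otherwise it follows from (12), since Lemma 7(a,c) gives $Q_l(1)\lesssim|y_l|^2$.

At maximum likelihood, the joint objective is at most twice its value at $\kappa=1$. The claim then implies $Q_l(\kappa)\le e^{Cn/n_l}Q_l(1)$ for each $l$. Now apply (6).

**Part (b).** We first construct data that favour short lengthscales on any given design.

**Lemma 10.** *There are constants $M\ge1$ and $c_1>0$ such that every design of $n$ nodes satisfying A3 admits $y\in\{-1,1\}^n$ with*
$$Q(\kappa)\ge(1+c_1)|y|^2\ \text{ for }\kappa\le\frac1{Mh},\qquad Q(\kappa)\gtrsim|y|^2\ \text{ for all }\kappa.$$

*Proof.* By Lemma 7(c), at least half of the eigenvalues are at most $C'h^{2\nu}$, for a constant $C'$. A maximal $Mh$-separated subset of the design has $\gtrsim M^{-d}n$ nodes. Apply Lemma 7(a) to this subset and use eigenvalue interlacing. For a large constant $M$ and all $\kappa\le1/(Mh)$, a fixed positive fraction of the eigenvalues are then at least $4C'h^{2\nu}$.

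The numbers $\lambda_j^{-1/2}$ thus have empirical variance at least $c_2h^{-2\nu}$, for a constant $c_2>0$. Their squared mean is at least $1/G$ by the arithmetic–geometric mean inequality. Writing $\mu(\kappa)=\operatorname{tr}(K_\kappa^{-1})/n$, we obtain
$$\mu(\kappa)\ge1/G(\kappa)+c_2h^{-2\nu}\qquad\text{for }\kappa\le1/(Mh).\tag{13}$$

Extend $K_\kappa^{-1}$ to $\kappa=0$ by its monotone limit. On $[0,1/h]$, the function $\mu$ is continuous, increasing and $\lesssim h^{-2\nu}$. Partition this interval into a bounded number of pieces, on each of which $\mu$ increases by at most $c_2h^{-2\nu}/4$.

For independent uniform signs $y$, the variable $E(\kappa)/n$ has mean $\mu(\kappa)$ and variance at most $2\operatorname{tr}(K_\kappa^{-2})/n^2\lesssim h^{-4\nu}/n$. Apply Chebyshev's inequality at the partition points and use monotonicity of $E$. For large $n$, some $y$ satisfies
$$E(\kappa)/n\ge\mu(\kappa)-c_2h^{-2\nu}/2\qquad\text{throughout }[0,1/h].$$

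Multiply by $G(\kappa)\gtrsim h^{2\nu}$ and use (13) to obtain the first claim. For $1/(Mh)\le\kappa\le1/h$, monotonicity gives $E(\kappa)/n\ge c_2h^{-2\nu}/2$, so $Q(\kappa)\gtrsim n$. Larger $\kappa$ are covered by (12). ∎

Multiplying an increment by a nonzero constant multiplies the joint objective by a constant. We may therefore choose the sizes of the increments last. At each level $l'\ne l$, take a smooth function interpolating the data of Lemma 10. At level $l$, take $g_l=1+\psi_1$.

Lemmas 6 and 8 show that, for every $\kappa$,
$$1\lesssim\int g_l\psi_1\lesssim E_l(\kappa)^{1/2}+h_l^\alpha\big(1+E_l(\kappa)^{1/2}\big).$$
Hence $E_l(\kappa)\gtrsim1$, since $n_l$ is large. Lemma 7(a), (12) and $|y_l|^2\asymp n_l$ now give
$$Q_l(\kappa)/|y_l|^2\gtrsim n_l^{-2\alpha/d}\qquad\text{for all }\kappa.$$

For $\kappa h_l\ge1$, (2) and Lemma 7(a) give $\|s_l\|_{L^2}\lesssim(\kappa h_l)^{-d/2}$. Fix a constant $M'>1$ such that $|\Pi[s_l]|\le\frac12$ whenever $\kappa\ge M'/h_l$. Since $\Pi[g_l]=1$, the error at level $l$ is at least $\frac12$ for these $\kappa$.

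Suppose instead that $\kappa<M'/h_l$. The first bound of Lemma 10 applies at every level with $n_{l'}\ge(MM')^dn_l$. The other levels contain $\lesssim(L+1)n_l$ nodes in total. Consequently, for constants $c_3,C''>0$,
$$\sum_{l'=0}^Ln_{l'}\log\frac{Q_{l'}(\kappa)}{|y_{l'}|^2}\ge c_3n-C''n_l(L+\log n_l)\ge\frac{c_3n}2,$$
provided the constant $c$ in the theorem is small. By (12), the left-hand side tends to zero as $\kappa\to\infty$. Therefore $\kappa\ge M'/h_l$ at maximum likelihood.

Finally, rescale $g_l$ to have norm $b_l$, so that its error is $\gtrsim b_l$. By (2) and Lemma 7(a), the errors at the other levels are bounded uniformly over $\kappa\ge1$. Multiply those increments by positive constants small enough that A4 holds and their total error is at most half of this lower bound. Then $\mathrm{Err}\gtrsim b_l$. ∎
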